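# PINNs and the Cordes Defect: When Shallow Physics Informed Neural Networks Escape the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many collocation points a shallow Physics Informed Neural Network (PINN) needs to solve a second order elliptic problem with measurable coefficients $A(x)$ and a Barron solution. The role of the dimension $d$ is taken by the Cordes defect $D=\sup_x\big(d-(\operatorname{tr}A)^2/|A|^2\big)$. With $n$ points prescribed in advance, the optimal error is $n^{-\Theta(1/D)}$ for large $D$. The upper bound has constants polynomial in $d$ and covers Bellman–Isaacs equations. The lower bound holds for every method, and for operators arbitrarily close to the Laplacian. For linear problems, points chosen dynamically from the coefficients give the rate $n^{-1/2}$ up to logarithms, whatever $D$ is. For Bellman equations with a fixed ellipticity ratio, no choice of points avoids a cost exponential in $d$.

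## 1. Introduction

Neural solvers are used for high dimensional partial differential equations because Barron functions can be approximated at a rate independent of the dimension (Barron, 1993). Zerbinati (2022) reads a shallow PINN as an underdetermined collocation form of Galerkin Least Squares (GaLS). He obtains an error of order $N^{-1/2}+N_\Omega^{-1/4}+N_{\partial\Omega}^{-1/4}$ with $N$ neurons, $N_\Omega$ interior points and $N_{\partial\Omega}$ boundary points, and he raises the idea of choosing the points dynamically. His coefficients are merely bounded, but the operator is assumed injective and Fredholm, so that the residual controls the error.

For second order operators with measurable coefficients, such control is usually obtained from the condition of Cordes (1956). See Smears and Süli (2014) for finite elements and Hu et al. (2026) for PINNs. In our notation the condition reads $D<1$, whereas a fixed ellipticity ratio allows $D$ to be proportional to $d$. The aim of this article is to decide whether dimension free rates survive beyond it. The answer has four parts.

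1. With uniform points, PINNs converge with an exponent of order $1/(1+D)$, also for fully nonlinear equations (Theorem 4.1).
2. For linear equations, points generated by a random walk give the exponent $1/2$ on every bounded domain, even for degenerate coefficients (Theorem 4.2).
3. No method whose points are prescribed independently of the operator has an exponent larger than $O(1/D)$ (Theorem 5.2). Prescribed points therefore give polynomial complexity exactly when $D$ stays bounded (Corollary 5.3).
4. For Bellman equations with any fixed ellipticity ratio above one, even adaptive methods need exponentially many points (Theorem 5.4).

The first result rests on an Aleksandrov type inequality whose exponent and constant do not involve $d$. The use of $k$-Hessian operators for such inequalities is due to Kuo and Trudinger (2007). The optimal exponents for the maximum norm, conjectured by Pucci, were found by Chen, Trudinger and Wang (2026) and by Hung and Wu (2026). They cannot fall below $d/2$. Closest to our inequality are Theorems D and F of Guerra et al. (2021), which give dual estimates, with a sharp constant on the torus, for coefficients in the dual Gårding cones. We add a criterion placing $A$ in these cones in terms of $D$ alone, and a dimension free weak type bound on arbitrary domains.

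Training along diffusion paths appears in Han et al. (2018) and Nüsken and Richter (2023). The point of our second result is that it needs no regularity of the coefficients or of the domain. On the negative side, Wang et al. (2022) showed that the $L^2$ loss is unstable for some equations that are nonlinear in the gradient, and Berner et al. (2023) showed that learning networks in the maximum norm is intractable. Our lower bounds concern the mean error, a norm in which Barron functions are easy to learn from their own values.

Section 2 proves the stability estimate. Section 3 introduces the networks and bounds their residual. Section 4 contains the a priori error estimates and Section 5 the lower bounds.

## 2. Galerkin Least Squares

Let $d\ge2$ and let $\Omega$ be an open subset of the unit ball $B_1\subset\mathbb R^d$. We write $A:X=\operatorname{tr}(AX)$, $|A|$ for the Frobenius norm and $\|A\|_{op}$ for the operator norm. The norms $\|\cdot\|_p$ refer to the uniform *probability* measure on $\Omega$. Until Section 5, $C$ denotes absolute constants.

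For $K>1$ and $D\ge0$, let $\mathcal A(K,D)$ be the convex set of positive definite symmetric matrices with
$$\operatorname{tr}A=1,\qquad \lambda_{\max}(A)\le K\lambda_{\min}(A),\qquad d-|A|^{-2}\le D .$$
We call $d-|A|^{-2}=\min_\gamma|\gamma A-I|^2$ the *Cordes defect* of $A$. It never exceeds $\kappa^2d$, where
$$\kappa=\frac{K-1}{K+1}.$$

We consider the problem
$$\mathcal Lu:=F(x,\nabla^2u)=f\ \text{ in }\Omega,\qquad u=g\ \text{ on }\partial\Omega, \tag{1}$$
where $F$ is Borel and the equations hold at every point. We say that $\mathcal L$ has *type* $(K,D)$ if for all $x,X,Y$ there is $A\in\mathcal A(K,D)$ with
$$F(x,X)-F(x,Y)=A:(X-Y).$$
This includes linear operators $A(x):\nabla^2u$, once they are divided by their trace, and Bellman–Isaacs operators with coefficients in $\mathcal A(K,D)$.

GaLS minimizes the mean square of the two residuals of (1). To see when these control the error, we use the elementary symmetric polynomials $S_j$, with $S_0=1$ and $S_{-1}=0$, and the convex cones
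$$\Gamma_k=\{\mu:S_1(\mu)>0,\dots,S_k(\mu)>0\}.$$
Both are applied to symmetric matrices through their eigenvalues. Let $\mu|i$ be $\mu$ with its $i$-th entry removed. Two classical facts are needed (see Lin and Trudinger, 1994). If $\mu\in\Gamma_k$ then $\mu|i\in\Gamma_{k-1}$. On $\overline{\Gamma_k}\subset\mathbb R^d$, Maclaurin's inequality $S_k\le\binom dk(S_1/d)^k$ holds.

**Lemma 2.1.** *Let $1\le k\le d$ and $\mu\in\overline{\Gamma_k}$. If $a_i\ge0$ and $\sum_i(a_i-1)^2\le k-1$, then $a\cdot\mu\ge0$.*

*Proof.* We use induction on $k$, in all dimensions at once. The case $k=1$ is trivial. Let $k\ge2$. We may assume that $\mu\in\Gamma_k$ and that $a$ minimizes $a\cdot\mu$ under the constraints. If some $a_i=0$, the induction hypothesis applies to $a|i$ and $\mu|i$.

Otherwise $a$ minimizes $a\cdot\mu$ over the whole ball $\sum(a_i-1)^2\le k-1$. Scale $\mu$ so that $|\mu|^2=k-1$. Then $a_i=1-\mu_i>0$, and
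$$a\cdot\mu=\sum_i\mu_i(1-\mu_i)=S_1-(k-1).$$
Recall the identities
$$\sum_i\mu_iS_{k-2}(\mu|i)=(k-1)S_{k-1},\qquad \sum_i\mu_i^2S_{k-2}(\mu|i)=S_1S_{k-1}-kS_k .$$
Subtract them and use $S_{k-2}(\mu|i)=S_{k-2}-\mu_iS_{k-3}(\mu|i)$. This gives
$$kS_k-(a\cdot\mu)S_{k-1}=(a\cdot\mu)S_{k-2}-\sum_i\mu_i^2(1-\mu_i)S_{k-3}(\mu|i).$$
The last sum is nonnegative, so $(a\cdot\mu)(S_{k-1}+S_{k-2})\ge kS_k>0$. ∎

**Theorem 2.2.** *Let $k>D+1$ be an integer and put*
$$\theta=\min\Big\{\frac1K,\ 1-\sqrt{\frac D{k-1}}\Big\}.$$
*Let $v\in C^2(\Omega)\cap C(\overline\Omega)$ with $v\le0$ on $\partial\Omega$, and let $r\ge0$ be measurable. Suppose that at every $x\in\Omega$ some $A\in\mathcal A(K,D)$ satisfies $A:\nabla^2v(x)\ge-r(x)$. Then*
$$|\{v>s\}|\le(2\theta s)^{-k}\int_\Omega r^k\,dx\quad\text{for all }s>0,\qquad\text{and}\qquad\|v_+\|_1\le\theta^{-1}\|r\|_k .$$

*Proof.* Let $j=\min\{k,d\}$. We first show that
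$$A:X\ge\theta\,\frac{\operatorname{tr}X}d\qquad\text{for }A\in\mathcal A(K,D),\ X\in\overline{\Gamma_j}. \tag{2}$$
With $\gamma=|A|^{-2}$ we have $\gamma\le d$, $\gamma A\ge I/K$ and $|\gamma A-I|^2\le D$. Hence $A'=(\gamma A-\theta I)/(1-\theta)$ satisfies $A'\ge0$ and $|A'-I|^2\le k-1$. If $k\le d$, Lemma 2.1 applied to the diagonal of $A'$ in an eigenbasis of $X$ gives $A':X\ge0$. If $k>d$, the same holds because $X\ge0$. This proves (2).

Call a continuous function $j$-convex if its mollifications have Hessians in $\overline{\Gamma_j}$. This property is local. It is preserved by translations, convex combinations, finite maxima and locally uniform limits (Trudinger and Wang, 1999).

Fix $0<t<2s$ and let $P(x)=t|x|^2/2$. Put $\psi=\min\{P,s-v\}$ in $\Omega$ and $\psi=P$ elsewhere. Since $P\le t/2<s$ on $B_1$, we have $\psi=P$ outside a compact subset of $\Omega$. Therefore $\psi$ is semiconcave: for some $\Lambda$,
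$$\psi(x+h)+\psi(x-h)-2\psi(x)\le\Lambda|h|^2 . \tag{3}$$

Let $w$ be the supremum of all $j$-convex functions on $\mathbb R^d$ lying below $\psi$. For large $R$, one competitor is the convex function equal to $tR|x|-tR^2/2$ in $B_R$ and to $P$ outside. So $w$ is locally bounded and $w-P$ has compact support. If $w_1,w_2$ are competitors, then so is
$$\tfrac12\big(w_1(\cdot+h)+w_2(\cdot-h)-\Lambda|h|^2\big).$$
Thus $w$ also satisfies (3), and it is continuous. By Dini's theorem it is $j$-convex. Being semiconcave and subharmonic, it is $C^{1,1}$.

The bounded open set $O=\{w<P\}$ contains $\{v>s\}$. Outside $O$ we have $\nabla^2w=tI$ almost everywhere. Since $S_j$ is a null Lagrangian,
$$\binom djt^j|O|=\int_OS_j(\nabla^2w)\,dx. \tag{4}$$

Consider $x_0\in O$ at which $w$ has a second order Taylor polynomial $T$ with Hessian in $\overline{\Gamma_j}$. Almost every point is of this kind.

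If $w(x_0)<\psi(x_0)$, then $S_j(\nabla^2w(x_0))=0$. Indeed, otherwise the Hessian lies in $\Gamma_j$. For $\eta$ small and then $\rho$ small, the polynomial $T+\eta(\rho^2/2-|x-x_0|^2)$ is $j$-convex, lies below $\psi$ in $B_\rho(x_0)$, and lies below $w$ near $\partial B_\rho(x_0)$. Taking its maximum with $w$ in this ball contradicts the definition of $w$.

If $w(x_0)=\psi(x_0)$, then $x_0\in\Omega$ and $w$ touches $s-v$ from below. So $\nabla^2w\le-\nabla^2v$ at $x_0$. By (2) and Maclaurin's inequality, $S_j(\nabla^2w)\le\binom dj(r/\theta)^j$ there.

Now (4) gives $(\theta t)^j|O|\le\int_{O\cap\Omega}r^j$. By Jensen's inequality on $O$, the same holds with $k$ in place of $j$. Letting $t\uparrow2s$ proves the first claim. Integrating it in $s$ proves the second, since $k/(k-1)\le2$. ∎

For $k=2$ the hypothesis is the Cordes condition. For $k=d$ it holds for every uniformly elliptic operator, as in Aleksandrov's theorem. The exponent $k$ cannot be lowered, as the Gilbarg–Serrin example in dimension $d=k$ shows (see Kuo and Trudinger, 2007, Section 1).

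We next include the boundary residual. Let $\|\cdot\|_\partial$ be the $L^2$ norm for the uniform probability measure on the unit sphere.

**Corollary 2.3.** *Let $\Omega=B_1$, and let $e\in C^2(\overline\Omega)$ satisfy $|e|,|\nabla e|,|\nabla^2e|\le1$. Suppose that $r(x)=A(x):\nabla^2e(x)$ is measurable, with $A(x)\in\mathcal A(K,D)$. Then, with $k,\theta$ as above,*
$$\|e\|_1\le\frac C\theta\Big(\|r\|_2^{2/k}+\|e\|_\partial^{2/(3k+2)}\Big).$$

*Proof.* Let $0<\eta\le1$. Choose a smooth convex $\Phi$ with $0\le\Phi'\le1$, $\Phi(s)=0$ for $s\le2\eta$, and $\Phi(s)\ge s-3\eta$. Put
$$\zeta=\Big(1-\frac{1-|x|^2}\eta\Big)_+^3,\qquad v=(1-\zeta)\Phi(e),\qquad E=\{\zeta>0,\ e>2\eta\}.$$
Then $v=0$ on $\partial\Omega$ and $e_+\le3\eta+v+\mathbf 1_E$. As $\Phi''\ge0$ and $\operatorname{tr}A=1$,
$$A:\nabla^2v\ge-|r|-C\eta^{-2}\mathbf 1_E .$$
If $x\in E$ then $e(x/|x|)>\eta$, so $E$ has probability at most $\eta^{-2}\|e\|_\partial^2$. Also $|r|\le1$, so $\|r\|_k\le\|r\|_2^{2/k}$. Theorem 2.2 yields
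$$\|e_+\|_1\le3\eta+\frac C\theta\Big(\|r\|_2^{2/k}+\eta^{-2-2/k}\|e\|_\partial^{2/k}\Big).$$
Take $\eta=\|e\|_\partial^{2/(3k+2)}$, or let $\eta\to0$ if this vanishes. Then repeat the argument for $-e$. ∎

## 3. Physics Informed Neural Network

Let $\sigma(s)=1/(1+e^{-s})$. We allow all inner weights and normalize the neurons:
$$\phi_{w,b}(x)=\frac{\sigma(w\cdot x+b)}{1+|w|^2},\qquad w\in\mathbb R^d,\ b\in\mathbb R .$$
Then $|\phi_{w,b}|$, $|\nabla\phi_{w,b}|$ and $|\nabla^2\phi_{w,b}|$ are at most one.

**Definition 3.1 (Barron ball).** The set $\mathcal K_M$ consists of the functions $\int\phi_{w,b}\,d\mu(w,b)$, where $\mu$ is a signed measure of total variation at most $M$. The set $\Sigma_{N,M}$ of shallow networks is obtained by requiring $\mu$ to be supported on at most $N$ points.

Functions in $\mathcal K_M$ belong to $C^2(\mathbb R^d)$, and we identify them with their restrictions to $\overline\Omega$. To produce examples we use the submultiplicative norm
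$$\|v\|_{\mathcal B}=\int(1+|\xi|)^4\,d|\nu|(\xi),\qquad v(x)=\int e^{i\xi\cdot x}\,d\nu(\xi),$$
and the following form of Barron's embedding.

**Lemma 3.2.** *If $v$ is real and $\|v\|_{\mathcal B}\le M$, then $v$ agrees on $\overline{B_1}$ with an element of $\mathcal K_{CM}$.*

*Proof.* By superposition it suffices to treat $\cos(\xi\cdot x+\vartheta)$ with $M=(1+|\xi|)^4$. On the ball this function equals $H(\omega\cdot x)$, where $\omega$ is a unit vector, $H\in C_c^\infty(\mathbb R)$ and $\|H\|_{W^{4,1}}\le CM$.

Take a Littlewood–Paley decomposition $H'=\sum_{l\ge0}H_l$. Here $H_l$ has spectrum in $[-2^{l+1},2^{l+1}]$ and $\|H_l\|_{L^1}\le C8^{-l}M$. The Fourier transform of $\sigma'$ is smooth and has no real zeros. So, with $\sigma_l(s)=\sigma(2^ls)$, we can write $H_l=\sigma_l'*G_l$ with $\|G_l\|_{L^1}\le C\|H_l\|_{L^1}$. Integrating from $-\infty$ gives $H=\sum_l\sigma_l*G_l$. This representation has mass at most $\sum_l(1+4^l)\|G_l\|_{L^1}\le CM$. ∎

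By a PINN for (1) we mean the output of the following algorithm, with $N_\Omega,N_{\partial\Omega}\ge3$.

1. Draw independent points $\omega_1,\dots,\omega_{N_\Omega}$ from a law $\mathcal D(\Omega)$, and independent points $\beta_1,\dots,\beta_{N_{\partial\Omega}}$ from a law $\mathcal D(\partial\Omega)$.
2. Form the loss
$$\mathscr L(v)=\frac1{N_\Omega}\sum_i|\mathcal Lv(\omega_i)-f(\omega_i)|^2+\frac1{N_{\partial\Omega}}\sum_i|v(\beta_i)-g(\beta_i)|^2 .$$
3. Choose, measurably, any $u_h\in\Sigma_{N,M}$ with $\mathscr L(u_h)\le\inf_{\Sigma_{N,M}}\mathscr L+M^2/N$.

No relation between $N$ and the number of points is imposed, so the collocation problem may be underdetermined. We use two known results, in which the $\xi_i$ are independent random signs.

**Theorem 3.3 (Srebro et al., 2010, Theorem 1, for the square loss).** *Let $\mathscr H$ be a class of functions bounded by $B$, and let*
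$$R_n=\sup_{x_1,\dots,x_n}\mathbb E\sup_{h\in\mathscr H}\Big|\frac1n\sum_i\xi_ih(x_i)\Big| .$$
*For $n\ge3$ independent points with law $\mathcal D$, with probability at least $1-\delta$, every $h\in\mathscr H$ satisfies*
$$\int h^2d\mathcal D\le\frac2n\sum_ih(x_i)^2+C\Big(R_n^2\log^3n+\frac{B^2\log(2/\delta)}n\Big).$$

**Theorem 3.4 (Maurer, 2016).** *Let $G_i:\mathbb R^q\to\mathbb R$ be $1$-Lipschitz, and let $\Xi_i$ be independent vectors of $q$ independent signs. For any bounded family of vectors $Y_i(v)\in\mathbb R^q$,*
$$\mathbb E\sup_v\sum_i\xi_iG_i(Y_i(v))\le\sqrt2\,\mathbb E\sup_v\sum_i\Xi_i\cdot Y_i(v).$$

From now on we write
$$\varepsilon(n)=\frac1N+\frac{d\log^4n}n .$$

**Proposition 3.5.** *Let $F(x,\cdot)$ be $1$-Lipschitz for every $x$, and let $u\in\mathcal K_M$ solve (1). For any sampling laws,*
$$\mathbb E\int|\mathcal Lu_h-f|^2d\mathcal D(\Omega)\le CM^2\varepsilon(N_\Omega),\qquad \mathbb E\int|u_h-g|^2d\mathcal D(\partial\Omega)\le CM^2\varepsilon(N_{\partial\Omega}).$$

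*Proof.* We begin with Maurey's argument. Let $\mu$ represent $u$. Draw $N$ neurons from $|\mu|/\|\mu\|$ and give them the weights $\pm\|\mu\|/N$, according to the sign of $\mu$. For the resulting network $v$, both $v-u$ and $\nabla^2(v-u)$ have mean square at most $M^2/N$ at each point. Hence $\mathscr L(u_h)\le3M^2/N$.

The class $\{\mathcal Lv-f:v\in\mathcal K_M\}$ contains zero and is bounded by $2M$. Apply Theorem 3.4 with $Y_i(v)=\nabla^2v(x_i)$, and write $\sigma''(s)=\int\sigma'''(t)\mathbf 1_{s>t}\,dt$. We obtain
$$nR_n\le CM\sup_{x_1,\dots,x_n}\mathbb E\max_H\Big\|\sum_{i:\,x_i\in H}\Xi_i\Big\|_{op},$$
where the $\Xi_i$ are $d\times d$ sign matrices and $H$ ranges over half-spaces.

Half-spaces cut out at most $(n+1)^{d+1}$ subsets of the points. The operator norm is at most twice the maximum of the bilinear form over a fixed set of $81^d$ pairs of unit vectors. Each resulting sum is subgaussian with variance proxy at most $n$. Thus $R_n\le CM\sqrt{d\log n/n}$.

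The boundary class is treated in the same way, with scalar signs and with $\sigma$ in place of $\sigma''$. Now apply Theorem 3.3 and integrate over $\delta$. ∎

## 4. A Priori Error Estimate

We first consider the usual uniform points.

**Theorem 4.1.** *Let $\Omega=B_1$, let $\mathcal L$ have type $(K,D)$, and let $u\in\mathcal K_M$ solve (1). If both sampling laws are uniform, then for every integer $k>D+1$,*
$$\mathbb E\|u-u_h\|_1\le\frac{CM}\theta\Big(\varepsilon(N_\Omega)^{1/k}+\varepsilon(N_{\partial\Omega})^{1/(3k+2)}\Big),$$
*with $\theta$ as in Theorem 2.2.*

*Proof.* Matrices in $\mathcal A(K,D)$ have $|A|\le1$, so Proposition 3.5 applies. Use Corollary 2.3 with $e=(u_h-u)/(2M)$ and $r=(\mathcal Lu_h-f)/(2M)$, and then Jensen's inequality. ∎

For linear problems we can let the coefficients choose the points. Let $\mathcal Lu=A(x):\nabla^2u$, where $A$ is Borel, positive semidefinite and of trace one. Fix a probability measure $\pi$ on $\Omega$ and a step length $0<\ell\le1$.

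1. Draw $X_0$ from $\pi$.
2. While $X_j\in\Omega$, pick an index $i$ with probability $A_{ii}(X_j)$ and a fair sign. Set $X_{j+1}=X_j\pm\ell A(X_j)^{1/2}e_i/\sqrt{A_{ii}(X_j)}$.
3. Let $\tau$ be the first index with $X_\tau\notin\Omega$. Let $\omega=X_j$ with $j$ uniform in $\{0,\dots,\tau-1\}$. Let $\beta$ be the first point of $\partial\Omega$ on the last step.

Take $\mathcal D(\Omega)$ and $\mathcal D(\partial\Omega)$ to be the laws of $\omega$ and $\beta$.

**Theorem 4.2.** *Let $\Omega\subset B_1$ be any open set and let $u\in\mathcal K_M$ solve (1). With these sampling laws,*
$$\mathbb E\|u-u_h\|_{L^2(\pi)}^2\le CM^2\big(\varepsilon(N_\Omega)+\varepsilon(N_{\partial\Omega})+\ell^2\big).$$
*Each point costs at most $4/\ell^2$ evaluations of $A$ on average.*

*Proof.* Each step has length $\ell$, conditional mean zero and conditional covariance $\ell^2A(X_j)$. So $|X_j|^2-j\ell^2$ is a martingale up to time $\tau$, and $\mathbb E_x\tau\le4/\ell^2$ for every starting point $x$. By the Markov property,
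$$\mathbb E_x\tau^2\le2\,\mathbb E_x\sum_{j<\tau}(\tau-j)\le32/\ell^4 .$$

We claim that every $e\in\mathcal K_{2M}$ satisfies
$$\Big|\mathbb E_xe(X_\tau)-e(x)-\frac{\ell^2}2\,\mathbb E_x\sum_{j<\tau}\mathcal Le(X_j)\Big|\le CM\ell . \tag{5}$$
By linearity it suffices to prove the bound $C\ell$ for one neuron. Write it as $\varphi(\hat w\cdot x)$ with $|\hat w|=1$. The normalization gives $\int|\varphi'''|\le C$. Put $s_j=\hat w\cdot X_j$ and $\Delta_j=s_{j+1}-s_j$. By Taylor's formula the left side of (5) is at most
$$\int|\varphi'''(t)|\ \mathbb E_x\sum_{j<\tau}\tfrac12\Delta_j^2\,\mathbf 1_{|s_j-t|\le\ell}\ dt .$$
For fixed $t$, take $\Psi$ with $\Psi''=\mathbf 1_{[t-2\ell,\,t+2\ell]}$ and $|\Psi'|\le2\ell$. Then
$$\tfrac12\Delta_j^2\,\mathbf 1_{|s_j-t|\le\ell}\le\Psi(s_{j+1})-\Psi(s_j)-\Psi'(s_j)\Delta_j .$$
The inner expectation is therefore at most $\mathbb E_x\Psi(s_\tau)-\Psi(s_0)\le6\ell$. This proves (5).

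Now fix the training sample, let $e=u_h-u$, and run an independent walk. We have $|e(X_\tau)-e(\beta)|\le2M\ell$ and $\mathbb E_x\sum_{j<\tau}|\mathcal Le(X_j)|=\mathbb E_x[\tau|\mathcal Le(\omega)|]$. By (5) and the Cauchy–Schwarz inequality,
$$|e(x)|\le\big(\mathbb E_xe(\beta)^2\big)^{1/2}+3\big(\mathbb E_x|\mathcal Le(\omega)|^2\big)^{1/2}+CM\ell .$$
Square, integrate against $\pi$, and use Proposition 3.5. ∎

## 5. Lower Bounds

In this section $\Omega=B_1$. A *method with $n$ points* is any algorithm, possibly randomized, that knows $\mathcal L$ and $g$ completely, evaluates $f$ at $n$ points, and returns a function $\hat u$. Its points are *prescribed* if their joint law does not depend on the problem. Uniform, quasi-Monte Carlo and sparse grid points are prescribed.

We first build a solution whose source is negligible outside a very small set. Coefficients that oscillate ever faster near a hyperplane are familiar from the singular elliptic measures of Modica and Mortola (1980) and Caffarelli et al. (1981). We use such oscillations in many coordinates at once, and control the solution in a Fourier $L^1$ norm as in Chen et al. (2023). In the next two results, $c,C>0$ may depend on $d,m,\kappa$, but not on $J$ or $n$.

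**Proposition 5.1.** *Let $d\ge3$, $1\le m\le d-1$, $0<\kappa<1$ and $\epsilon=10^{-4}\kappa/32$. There is a compact cylinder $Z\subset\mathbb R^{d-1}\times[0,1]$ such that for every integer $J\ge1$ there are a diagonal matrix field $A_0$, a function $U\ge0$ on $\mathbb R^d$, and a set $E_0\subset Z$ with the following properties.*

1. *$A_0=I$ outside $Z$. The matrix $A_0-I$ has at most $m$ nonzero entries, each of modulus at most $\kappa/4$.*
2. *$U$ is harmonic outside $Z$, vanishes at infinity, and equals one at $(0,\dots,0,-2)$. Moreover $\|U\|_{\mathcal B}\le C(16/\epsilon)^{2J}$.*
3. *$|A_0:\nabla^2U|\le C2^{-J}$ outside $E_0$, and $|E_0|\le C2^Je^{-mJ\epsilon^2/2}$.*

*Proof.* Write points as $(x,y)\in\mathbb R^{d-1}\times\mathbb R$ and functions as $h(x,y)=\int e^{i\zeta\cdot x}\hat h(\zeta,y)\,d\zeta$. Let $\varrho_0$ be the indicator of the unit ball of $\mathbb R^{d-1}$.

*Step 1: the data.* Choose $0\le\chi\in C_c^\infty(\mathbb R^{d-1})$ such that $\hat\chi$ is a strictly positive probability density and
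$$\hat\chi*\varrho_0\ge\varrho_0/3. \tag{6}$$
To obtain it, convolve a radial bump with itself and average over dilations, which removes the zeros of the transform. Then normalize, and dilate until $\hat\chi$ is concentrated near zero. Choose also $\psi\in C_c^\infty((1,4))$ with $0\le\psi\le1$ and $\psi=1$ on $[2,3]$. For $i\le m$ put
$$\alpha_i=\chi(x)\sum_{l=1}^J\psi(4^ly)\cos(4^lx_i),\qquad A_0=I-\frac\kappa4\sum_{i\le m}\alpha_i\,e_i\otimes e_i .$$
At most one $l$ contributes for each $y$. So property 1 holds, with $Z$ the product of $[0,1]$ and a closed ball containing the support of $\chi$. Define
$$z_l=\frac1m\sum_{i\le m}\cos(4^lx_i),\qquad p=z_1\cdots z_J,\qquad\delta=\epsilon^J,$$
$$f_0=\chi(x)\,\psi(4^{J+1}y)\,\frac{(\delta+p)^2}{2\delta}.$$
Both $f_0$ and $\hat f_0$ are nonnegative.

*Step 2: the solution.* Let $G=(-\Delta)^{-1}$ be the Newton potential and $R_i=-\partial_{ii}G$. For each $\zeta$, the operator $R_i$ convolves $\hat h(\zeta,\cdot)$ with
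$$\frac{\zeta_i^2}{2|\zeta|}e^{-|\zeta||y|}, \tag{7}$$
a nonnegative kernel of mass $\zeta_i^2/|\zeta|^2$. With $T=\frac\kappa4\sum_i\alpha_iR_i$ we have $-A_0:\nabla^2Gh=h-Th$.

Set $H=C_14^J$ and
$$\|h\|_*=\sum_{j=0}^4\iint(H+|\zeta|)^{4-j}\,|\partial_y^j\hat h|\,d\zeta\,dy .$$
By (7), $\sum_i\|R_ih\|_*\le\|h\|_*$. For fixed $y$, multiplication by $\alpha_i$ convolves $\hat h$ with a nonnegative density of mass at most one. The weight grows by at most $(1+|\zeta'|/H)^4$ under a shift $\zeta'$, and each $y$-derivative of $\psi(4^ly)$ costs at most $C4^J$. Hence this multiplication has norm at most $1+C/C_1$. We fix $C_1\ge1$ so that this is at most $2$. Then $\|Th\|_*\le\frac12\|h\|_*$.

The series $h=\sum_{j\ge0}T^jf_0$ converges, is supported in $Z$, and satisfies
$$\|h\|_*\le2\|f_0\|_*\le C4^{4J}/\delta .$$
Let $\mathcal Fh$ be its full Fourier transform. Integration by parts in $y$ bounds $\int\sup_\eta(1+|\zeta|+|\eta|)^4|\mathcal Fh(\zeta,\eta)|\,d\zeta$ by $C\|h\|_*$. Therefore $\int(1+|\xi|)^2|\mathcal Fh|\,d\xi\le C\|h\|_*$. As $h$ is supported in $Z$, also $\sup|\mathcal Fh|\le C\|h\|_*$. Since $|\xi|^{-2}$ is locally integrable, $U_0=Gh$ satisfies
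$$\|U_0\|_{\mathcal B}\le C4^{4J}/\delta,\qquad-A_0:\nabla^2U_0=f_0 .$$
It vanishes at infinity, so $U_0\ge0$ by the maximum principle.

*Step 3: the solution is not too small.* The operator $T$ preserves nonnegativity of $\hat h$, so we may discard terms freely. Put
$$\varrho_l=\frac1{2m}\sum_{i\le m}\sum_\pm\varrho_{l-1}(\cdot\pm4^le_i).$$
Then $\varrho_{l-1}$ is supported in $\{|\zeta|\le4^l/3\}$. We claim that, for $1\le l\le J$ and $\hat v\ge0$,
$$\int_{|y|\le4^{-l}}\hat v\,dy\ge a\varrho_l\quad\Longrightarrow\quad\int_{|y|\le4^{1-l}}\widehat{Tv}\,dy\ge8\epsilon a\,\varrho_{l-1}. \tag{8}$$

Let $4^ly\in[2,3]$, $|y'|\le4^{-l}$ and $|\zeta\pm4^le_i|\le4^l/3$. The kernel (7) at $y-y'$ is then at least $4^le^{-16/3}/6$. So, for either sign and all $\zeta$,
$$\widehat{R_iv}(\zeta,y)\ge\frac{4^le^{-16/3}}6\,\frac a{2m}\,\varrho_{l-1}(\zeta\pm4^le_i).$$
Multiplication by $\cos(4^lx_i)$ gives the same lower bound without the shift. By (6), multiplication by $\chi$ loses at most a factor $3$. Summing over $i$ and integrating in $y$ proves (8), because $e^{-16/3}/36>10^{-4}$.

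We have $(\delta+p)^2/(2\delta)=p+\delta/2+p^2/(2\delta)$, and all three terms have nonnegative Fourier coefficients. Hence $\int_{|y|\le4^{-J}}\hat f_0\,dy\ge c4^{-J}\varrho_J$. Applying (8) $J$ times gives $\int_{|y|\le1}\hat h\,dy\ge c(2\epsilon)^J\varrho_0$. Therefore
$$U_0(0,-2)=\iint\frac{e^{-|\zeta||y+2|}}{2|\zeta|}\,\hat h\,d\zeta\,dy\ge c(2\epsilon)^J .$$
The function $U=U_0/U_0(0,-2)$ has property 2.

*Step 4: the source is concentrated.* Let $E_0=Z\cap\{|p|>\delta\}$. Outside $E_0$ we have $f_0\le2\delta$, which gives the first half of property 3. On $E_0$ the arithmetic–geometric mean inequality gives $\sum_l|z_l|>J\epsilon$.

For $|s|\le1$ we have $e^{\epsilon s}\le\cosh\epsilon+s\sinh\epsilon$. Every nonempty product of distinct functions $\cos(4^lx_i)$ has mean zero over a period. So, for each of the $2^J$ choices of signs, the periodic mean of $\exp(\epsilon m\sum_l\pm z_l)$ is at most $(\cosh\epsilon)^{mJ}\le e^{mJ\epsilon^2/2}$. Markov's inequality gives the bound on $|E_0|$. ∎

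**Theorem 5.2.** *There is an absolute constant $C_0$ with the following property. Let $K>1$ and $C_0\le D\le\kappa^2d$. For every $n\ge1$ and every method with $n$ prescribed points, there are a linear operator of type $(K,D)$ and a solution $u\in\mathcal K_1$ with $g=0$ such that*
$$\mathbb E\|u-\hat u\|_1\ge c\,n^{-C_0\log(2/\kappa)/D},\qquad c=c(d,K,D)>0 .$$

*Proof.* Apply Proposition 5.1 with $m=\lfloor D/\kappa^2\rfloor-1$. For $C_0$ large, $m\ge D/(2\kappa^2)$ and $m\epsilon^2\ge4$. Thus $|E_0|\le Ce^{-mJ\epsilon^2/4}$. We now write $x$ for a point of $\mathbb R^d$.

Let $a$ be uniform in $B_1$, and set $U_a=U(\cdot-a)$ and $A_a=A_0(\cdot-a)$. Harnack's inequality outside $Z$ and the expansion of harmonic functions at infinity give
$$U_a=Q|x|^{2-d}+W_a,\qquad c\le Q\le C,$$
with $|\nabla^jW_a|\le C|x|^{1-d-j}$ for $j\le2$ and $|x|\ge C$.

Let $Y$ be a random symmetric matrix, independent of $a$, with zero diagonal and independent entries uniform in $[-1,1]$ above the diagonal. Take $\eta\in C_c^\infty(B_2)$ equal to one on $B_1$. For a large constant $\rho$ define
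$$V=Q|x|^{2-d}-Q(3\rho)^{2-d}+\eta(x/\rho)\big(W_a+\rho^{-d-1}x\cdot Yx\big).$$
The singular terms cancel at the origin, and $V=0$ on $\partial B_{3\rho}$. Let
$$E=\Big\{x\in B_{3\rho}:\ |A_a:\nabla^2V|>\frac\kappa4|\nabla^2V|\Big\}.$$

For $\rho\le|x|\le3\rho$ we have $A_a=I$, $|\Delta V|\le C\rho^{-d-1}$ and $|\nabla^2V|\ge c\rho^{-d}-C\rho^{-d-1}$. We fix $\rho$, independently of $J$, so large that $E\subset B_\rho$.

In $B_\rho$ we have $\nabla^2V=\nabla^2U_a+2\rho^{-d-1}Y$ and $A_a:Y=0$. So $x\in E$ forces $x-a\in E_0$ or $|\nabla^2V(x)|\le C2^{-J}$. Given $a$, the second event confines each free entry of $Y$ to an interval of length $C2^{-J}$. Hence, for every fixed $x$,
$$\mathbb P(x\in E)\le C|E_0|+C2^{-Jd(d-1)/2}\le Ce^{-mJ\epsilon^2/4}.$$
Choose the least $J\ge1$ for which the right side is at most $1/(2n)$. By Fubini's theorem we can fix $a$ and $Y$ so that, with probability at least $1/2$, none of the prescribed points lies in $E/(3\rho)$.

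Next we remove the residual outside $E$. At points outside $E$ where $\nabla^2V\ne0$, put
$$B=A_a-\frac{A_a:\nabla^2V}{|\nabla^2V|^2}\,\nabla^2V,$$
and put $B=A_a$ elsewhere. Then $B:\nabla^2V=0$ outside $E$. Moreover $\|B-I\|_{op}\le\kappa/2$ and $|B-I|^2\le\kappa^2m\le D$. So $A(x)=B(3\rho x)/\operatorname{tr}B(3\rho x)$ belongs to $\mathcal A(K,D)$.

The function $V$ is $\eta(\cdot/\rho)U_a$ plus a smooth function whose derivatives are bounded independently of $J$. By Lemma 3.2,
$$u=c(16/\epsilon)^{-2J}V(3\rho\,\cdot)\in\mathcal K_1 .$$
The explicit form of $V$ for $|x|\ge2\rho$ gives
$$\|u\|_1\ge c(16/\epsilon)^{-2J}\ge c\,n^{-8\log(16/\epsilon)/(m\epsilon^2)}\ge c\,n^{-C_0\log(2/\kappa)/D}.$$
With probability at least $1/2$, the method receives identical data from $u$ and $-u$. For one of the two, its expected error is at least $\|u\|_1/2$. ∎

**Corollary 5.3.** *Fix $K>1$ and numbers $0\le D_d\le\kappa^2d$. Let $n(\eta,d)$ be the least number of prescribed points with which some method achieves $\mathbb E\|u-\hat u\|_1\le\eta$ for all operators of type $(K,D_d)$ and all $u\in\mathcal K_1$. Then $n(\eta,d)$ is bounded by a polynomial in $d$ and $1/\eta$ if and only if $\sup_dD_d<\infty$. In that case a uniformly sampled PINN of polynomial width achieves such a bound. The same holds for linear operators alone.*

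*Proof.* If $D_d$ is bounded, use Theorem 4.1 with a fixed $k>1+\sup_dD_d$. If it is unbounded, Theorem 5.2 in a suitable fixed dimension excludes any given power of $1/\eta$. ∎

Theorem 4.2 avoids this obstruction for linear operators. For Bellman operators it cannot be avoided. The idea of hiding the solution among exponentially many nearly orthogonal candidates also underlies the planning lower bound of Weisz et al. (2021). From here on $c$ and $C$ are absolute again.

**Theorem 5.4.** *Let $K>1$ and $d\ge d_0(K)$. There is an operator of type $(K,\kappa^2d)$, with $F(x,\cdot)$ a maximum of finitely many affine functions, for which the following holds. For every method with $n\le e^{c\kappa^2d}$ points, adaptive or not, there is a solution $u\in\mathcal K_{Cd^{10}}$ with $g=0$ and $\mathbb E\|u-\hat u\|_1\ge1/2$.*

*Proof.* Let $L$ be an even number, to be chosen. For $a=1,\dots,L$ take independent uniform phases $\vartheta_i^a$, and put
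$$c_i^a=\cos(d^2x_i+\vartheta_i^a),\qquad s_i^a=\sin(d^2x_i+\vartheta_i^a),$$
$$h_a=2(-1)^ad+\sum_ic_i^a,\qquad u_a=(1-|x|^2)h_a .$$
On the ball, $1-|x|^2$ agrees with a function of $\mathcal B$-norm at most $Cd$. Also $\|h_a\|_{\mathcal B}\le Cd^9$. So $u_a\in\mathcal K_{Cd^{10}}$. If $a$ and $b$ have different parity, then
$$\|u_a-u_b\|_1\ge2d\,\big\|1-|x|^2\big\|_1=\frac{4d}{d+2}\ge2. \tag{9}$$

Write $x=r\omega$ with $|\omega|=1$, and define
$$P_a=\frac{\omega\otimes s^a+s^a\otimes\omega}{2\sqrt d},\qquad Q_a=-\operatorname{diag}(c^a),\qquad B_a=I+\frac\kappa2(P_a+Q_a).$$
The eigenvalues of $B_a$ lie in $[1-\kappa,1+\kappa]$. Differentiation gives
$$\nabla^2u_a=-2h_aI+w_1P_a+w_2\frac{Q_a}d,\qquad w_1=4rd^{5/2},\quad w_2=(1-r^2)d^5,$$
and $w_1+w_2\ge d^{5/2}$.

Call a pair $a\ne b$ *$\eta$-good* at $(r,\omega)$ if, for all $a',b'\in\{a,b\}$, each of the sums
$$\frac1d\sum_ic_i^{a'},\quad\frac1d\sum_ic_i^{a'}c_i^{b'},\quad\frac1d\sum_is_i^{a'}s_i^{b'},\quad\frac1{\sqrt d}\sum_i\omega_is_i^{a'},\quad\frac1{\sqrt d}\sum_i\omega_is_i^{a'}c_i^{b'}$$
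is within $\eta$ of its expectation over the phases. For such a pair,
$$B_a:(P_a-P_b)\ge\frac\kappa8-C\eta,\qquad B_a:\frac{Q_a-Q_b}d\ge\frac\kappa4-C\eta .$$
Take $\eta$ to be a small multiple of $\kappa$. For large $d$ we get
$$B_a:(\nabla^2u_a-\nabla^2u_b)\ge\frac\kappa{16}d^{5/2}-Cd^2>0. \tag{10}$$

By Hoeffding's inequality, a pair fails to be $\eta/2$-good at a given point with probability at most $q=Ce^{-\eta^2d/8}$. These events are independent for disjoint pairs. Let $L$ be the largest even number not exceeding $q^{-1/4}$. Take a $d^{-4}$-net of the parameters $(r,\omega)$ with at most $d^{Cd}$ elements. The probability that $d$ disjoint pairs fail at some net point is at most
$$d^{Cd}(L^2q)^d\le d^{Cd}q^{d/2}<1 .$$
Fix phases for which this does not happen.

Assign to each $x$, measurably, a nearest net point. Let $\mathcal I(x)$ be the union of a fixed maximal family of disjoint failing pairs at that net point. Then $|\mathcal I(x)|<2d$. The sums above are $Cd^3$-Lipschitz in $(r,\omega)$. So, for large $d$, every pair outside $\mathcal I(x)$ is $\eta$-good at $x$. Define
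$$F(x,X)=\max_{a\notin\mathcal I(x)}\frac{B_a(x):\big(X-\nabla^2u_a(x)\big)}{\operatorname{tr}B_a(x)} .$$
This operator has type $(K,\kappa^2d)$. By (10), $\mathcal Lu_b(x)=0$ whenever $b\notin\mathcal I(x)$.

Fix the random seed of a method and run it with every answer equal to zero. It queries points $x_1,\dots,x_n$. For each $b\notin\bigcup_j\mathcal I(x_j)$, its run on $u_b$ is the same. If $2dn\le L/4$, at least $L/4$ even and $L/4$ odd indices are of this kind. By (9), the error averaged over all $b$ is at least $1/2$. Averaging over the seed completes the proof, since $L/(8d)\ge e^{c\kappa^2d}$ for large $d$. ∎

## 6. Conclusion

Barron regularity of the solution does not by itself free a PINN from the curse of dimensionality. With prescribed points, the Cordes defect acts as the dimension. The classical condition $D<1$ can be relaxed to any bound on $D$, at the price of a smaller exponent, but some bound is necessary. For linear equations, dynamic points remove the restriction. For Bellman equations they do not.

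Some limitations should be noted. The exponents in Theorems 4.1 and 5.2 agree only up to a factor depending on $K$, and we have not tried to optimize $C_0$. Theorem 4.1 is proved on the ball, in the mean norm, and without lower order terms. The proof of Theorem 5.2 uses inner weights that grow with $n$, and the operator in Theorem 5.4 has exponentially many controls. Finally, the upper bounds concern near minimizers of the loss and say nothing about the cost of finding one. The lower bounds hold whatever that cost may be.
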